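# A short proof of the Breuer–Major coefficient condition for polynomial maps on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Breuer–Major theorem; Gaussian integration by parts; Hermite coefficients; functional time series; kurtosis operators

**Abstract.** Düker and Zoubouloglou showed that polynomial maps between Hilbert spaces, with coefficients bounded on the Hilbert tensor powers, satisfy the regularity condition of their Breuer–Major theorem. We prove this result in full by one-dimensional integration by parts, with no multiple integrals, contractions or approximation arguments. We also recover their four applications and derive the resulting central limit theorems from the classical finite-dimensional one. The same argument covers the unsmoothed kurtosis operator, for which the regularity condition fails.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real separable Hilbert spaces and let $\{X_k\}_{k\in\mathbb Z}$ be a centered stationary Gaussian sequence in $\mathcal H_1$. Its autocovariance operators (ACOs) are $\Gamma(v)[h]=\mathrm E[\langle X_0,h\rangle X_v]$, and we assume that $Q=\Gamma(0)$ is injective. For a measurable $G:\mathcal H_1\to\mathcal H_2$ with $G[X_0]$ centered and square-integrable, a Breuer–Major theorem asserts that

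$$
\frac1{\sqrt n}\sum_{k=1}^nG[X_k]\xrightarrow{d}\mathcal N(0,\mathcal T_Z)\ \text{ in }\mathcal H_2,\qquad \mathcal T_Z\doteq\sum_{v\in\mathbb Z}\mathrm E\big[G[X_0]\otimes G[X_v]\big].\tag{1}
$$

The scalar case is due to Breuer and Major [2], and the case of vector inputs to Arcones [1]. Düker and Zoubouloglou [5] treated Hilbert spaces by means of their fourth-moment theorem [4]. One of their two sufficient conditions involves the Hermite coefficients of $G$, which we now define.

Tensor powers are Hilbert tensor powers, and $\mathcal S_r$ denotes the Schatten classes. Take an orthonormal basis with $Q[e_j]=\lambda_je_j$. For fixed $k$, the variables $\xi_{jk}=\lambda_j^{-1/2}\langle X_k,e_j\rangle$ are independent and standard normal. With $\varphi$ the standard normal density, the Hermite polynomials are defined by $H_\ell\varphi=(-1)^\ell\varphi^{(\ell)}$. For $\boldsymbol j\in\mathbb N^p$, let $\ell_s$ be the number of entries of $\boldsymbol j$ equal to $s$, and put

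$$
H_{\boldsymbol j,k}=\prod_sH_{\ell_s}(\xi_{sk}),\qquad e_{\boldsymbol j}=e_{j_1}\otimes\cdots\otimes e_{j_p},\qquad Q_p^{1/2}=(Q^{1/2})^{\otimes p}.
$$

The Hermite coefficients $b_{\boldsymbol j}\in\mathcal H_2$ and the coefficient operators $C_p:\mathcal H_2\to\mathcal H_1^{\otimes p}$ are

$$
b_{\boldsymbol j}\doteq\frac1{p!}\,\mathrm E\big[H_{\boldsymbol j,0}\,G[X_0]\big],\qquad C_p[w]\doteq\sum_{\boldsymbol j\in\mathbb N^p}\langle b_{\boldsymbol j},w\rangle\,e_{\boldsymbol j}.\tag{2}
$$

The Hermite rank $q=\operatorname{rank}(G)$ is the least $p\ge1$ with $C_p\neq0$, and the Hermite expansion reads $G[X_k]=\sum_{p\ge q}\sum_{\boldsymbol j\in\mathbb N^p}H_{\boldsymbol j,k}b_{\boldsymbol j}$ in $L^2(\Omega:\mathcal H_2)$. Definition (2) is that of [5, Eqs. (2.15), (3.2)]. In [6], the same expansion is written with $I_p[\varepsilon_{j_1k}\otimes\cdots\otimes\varepsilon_{j_pk}]$ for $H_{\boldsymbol j,k}$ and $b_{i,\boldsymbol j}$ for the coordinates of $b_{\boldsymbol j}$.

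**Assumption B** (from [5, 6]). *The ACOs and the coefficient operators satisfy*

$$
\sum_{v\in\mathbb Z}\|\Gamma(v)\|_{\mathcal S_1}^q<\infty,\tag{3}
$$

$$
C_p=Q_p^{1/2}D_p\ \text{ for all }p\ge q,\quad\text{with }D_p\in\mathcal L(\mathcal H_2,\mathcal H_1^{\otimes p})\text{ and }\sum_{p\ge q}p!\,\|D_p\|_{\rm op}^2<\infty.\tag{4}
$$

The main result of Düker and Zoubouloglou in [6, Proposition 2.1] is that polynomial maps satisfy (4). Their proof, the only one we know of, builds candidate chaos kernels from repeated contractions with the covariance tensor. It checks these on pure tensor powers through the Hermite expansion of $z^r$. It then extends the identity by polarization, density and two $L^2$ estimates, and concludes by uniqueness of Wiener–Itô kernels.

Section 2 replaces all of these steps with one computation. Integrating by parts in (2) moves $p$ derivatives onto $G$, and each derivative produces one factor $Q^{1/2}$ by the chain rule. That is the factorization in (4). The principle that Hermite coefficients are expected derivatives is classical, and on Wiener space it is Stroock's formula [11]. We need it only for polynomials in one variable, where we prove it directly.

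Section 2 is complete by itself. The remaining sections recover the consequences drawn in [6]. Sections 3–6 check (4) for the four examples of that paper, and Section 7 proves that Assumption B implies (1) without using the limit theorems of [4, 5]. Together they give the following statement.

*For each map $G$ of Sections 3–6, under the hypotheses stated there, condition (3) with $q=\operatorname{rank}(G)$ implies (1).*

## 2. Polynomial maps satisfy (4)

**Proposition 2.1** ([6, Proposition 2.1]). *Given $A_0\in\mathcal H_2$ and $A_r\in\mathcal L(\mathcal H_1^{\otimes r},\mathcal H_2)$, $1\le r\le m$, set*

$$
P[x]=A_0+\sum_{r=1}^mA_r[x^{\otimes r}],\qquad G[x]=P[x]-\mathrm E\,P[X_0].\tag{5}
$$

*Then $G[X_0]\in L^2(\Omega:\mathcal H_2)$ and (4) holds.*

*Proof.* Write $X=X_0$ and $\xi_s=\xi_{s0}$, so that $X=\sum_s\xi_s\,Q^{1/2}[e_s]$. Since $\sum_s\lambda_s<\infty$, Minkowski's inequality shows that $\|X\|^2=\sum_s\lambda_s\xi_s^2$ has finite moments of all orders. Hence $G[X]\in L^2(\Omega:\mathcal H_2)$, and all expectations below converge absolutely.

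Averaging $A_r$ over permutations of the $r$ factors leaves $P$ unchanged, so we take $A_r$ symmetric. For $p\ge1$, define $B_p:\mathcal H_1^{\otimes p}\to\mathcal H_2$ by

$$
B_p[u]\doteq\sum_{r=p}^m\binom rp\mathrm E\,A_r\big[u\otimes X^{\otimes(r-p)}\big].\tag{6}
$$

This operator is bounded because $\|u\otimes X^{\otimes(r-p)}\|=\|u\|\,\|X\|^{r-p}$, and it is zero for $p>m$.

For a polynomial $f:\mathbb R\to\mathcal H_2$, integrating by parts $\ell$ times gives

$$
\mathrm E[H_\ell(\xi_s)f(\xi_s)]=(-1)^\ell\int_{\mathbb R}\varphi^{(\ell)}f=\int_{\mathbb R}\varphi f^{(\ell)}=\mathrm E\,f^{(\ell)}(\xi_s).
$$

With the other coordinates held fixed, $G[X]$ and its partial derivatives are polynomials in $\xi_s$. By independence and Fubini's theorem, we may apply this identity in turn to each of the finitely many coordinates occurring in $H_{\boldsymbol j,0}$. By the product rule, $\partial/\partial\xi_s$ replaces one factor $X$ with $Q^{1/2}[e_s]$, in all possible ways. Therefore, for every $\boldsymbol j\in\mathbb N^p$,

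$$
b_{\boldsymbol j}=\frac1{p!}\,\mathrm E\,\frac{\partial^p\,G[X]}{\partial\xi_{j_1}\cdots\partial\xi_{j_p}}
=\frac1{p!}\sum_{r=p}^m\frac{r!}{(r-p)!}\,\mathrm E\,A_r\big[Q_p^{1/2}[e_{\boldsymbol j}]\otimes X^{\otimes(r-p)}\big]
=B_pQ_p^{1/2}[e_{\boldsymbol j}].\tag{7}
$$

By (2), this says that $\langle C_p[w],e_{\boldsymbol j}\rangle=\langle Q_p^{1/2}B_p^*[w],e_{\boldsymbol j}\rangle$ for all $w$ and $\boldsymbol j$. Thus (4) holds with $D_p=B_p^*$, the series having at most $m$ nonzero terms. □

**Remark 2.2.** By (6) and the binomial theorem, $B_p[u^{\otimes p}]$ is the coefficient of $t^p$ in $\mathrm E\,P[X+tu]$. This gives a quick way to find Hermite ranks.

**Remark 2.3.** If $Q$ has a kernel, replace $\mathcal H_1$ with $(\ker Q)^\perp$, which contains every $X_k$ almost surely. The restricted operators $A_r$ remain bounded. We use this convention in Sections 4 and 6, where the stacked inputs can be degenerate.

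**Remark 2.4.** Computation (7) evaluates $A_r$ only on elementary tensors. It therefore remains valid when $A_r$ is merely a bounded $r$-linear map, meaning a linear map on the algebraic tensor power with

$$
\|A_r\|_{\rm ml}\doteq\sup_{\|u_1\|,\dots,\|u_r\|\le1}\|A_r[u_1\otimes\cdots\otimes u_r]\|<\infty.
$$

In that case (6) defines bounded $p$-linear maps. Hence every centered continuous polynomial satisfies the following condition: there are $p$-linear maps $B_p$, $p\ge q$, such that

$$
b_{\boldsymbol j}=B_pQ_p^{1/2}[e_{\boldsymbol j}]\ \text{ for all }\boldsymbol j\in\mathbb N^p,\qquad\kappa\doteq\sum_{p\ge q}p!\,\|B_p\|_{\rm ml}^2<\infty.\tag{8}
$$

For any $G$, condition (4) implies (8), with $B_p=D_p^*$.

## 3. Kurtosis operators

In Sections 3, 4 and 6, the sequence $\{X_k\}$ takes values in a space $\mathcal H$, we identify $\mathcal S_2(\mathcal H)$ with $\mathcal H^{\otimes2}$, and the representations in the form (5) are those of [6].

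For $S\in\mathcal S_4(\mathcal H)$, the smoothed kurtosis map (see [6, 12]) is

$$
G[x]=P[x]-\mathrm E\,P[X_0],\qquad P[x]=\|S[x]\|^2\,S[x]\otimes S[x].\tag{9}
$$

**Lemma 3.1.** *The map (9) satisfies (4), and it has rank two when $S\ne0$.*

*Proof.* We have $P[x]=A_4[x^{\otimes4}]$, where

$$
A_4[u_1\otimes u_2\otimes u_3\otimes u_4]=\langle S^*S[u_1],u_2\rangle\,S[u_3]\otimes S[u_4].
$$

This is the tensor product of a functional of norm $\|S^*S\|_{\mathcal S_2}<\infty$ with the bounded operator $S\otimes S$. So Proposition 2.1 applies.

Odd moments of $X_0$ vanish, so $B_1=0$. With $K=SQS^*$ and $y=S[u]$, Remark 2.2 gives

$$
B_2[u^{\otimes2}]=\|y\|^2K+\operatorname{Tr}(K)\,y\otimes y+2\big(K[y]\otimes y+y\otimes K[y]\big).\tag{10}
$$

If $S\ne0$, take $u=e_j$ with $y\neq0$. Then $\operatorname{Tr}K\ge\lambda_j\|y\|^2>0$, so (10) has positive trace. By (7), $b_{(j,j)}\ne0$. □

**Remark 3.2.** Let $\dim\mathcal H=\infty$ and $S=\mathrm{Id}$, the unsmoothed case left outside the scope of [6]. Since $\|A_4\|_{\rm ml}=1$, Remark 2.4 gives (7) and (8), and the rank is two by (10). Proposition 7.1 below then yields (1) whenever $\sum_v\|\Gamma(v)\|_{\mathcal S_1}^2<\infty$.

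Condition (4), however, fails. By (7) and (10), it would force $\langle D_2[e_1^{\otimes2}],e_j^{\otimes2}\rangle=\lambda_1$ for all $j\ge2$, contradicting Bessel's inequality.

## 4. Sample autocovariance operators at several lags

Fix $L\ge0$, set $Y_k=(X_k,\dots,X_{k+L})$, and let $\pi_0,\dots,\pi_L$ be the coordinate projections of $\mathcal H^{L+1}$. The centered sample ACOs at lags $0,\dots,L$ are jointly given by $n^{-1}\sum_{k=1}^nG[Y_k]$, where

$$
G[y]=\big(\pi_h[y]\otimes\pi_0[y]-\mathrm E[X_h\otimes X_0]\big)_{h=0}^L\in\mathcal S_2(\mathcal H)^{L+1}.\tag{11}
$$

**Lemma 4.1.** *The map (11) satisfies (4) and has rank two.*

*Proof.* Apply Proposition 2.1 with the bounded operator $A_2=(\pi_h\otimes\pi_0)_{h=0}^L$. Since $\mathrm E\,Y_0=0$, formula (6) gives $B_p=0$ for $p\ne2$. Finally, $G[Y_0]$ is not almost surely zero, because one of its coordinates is $\langle X_0,e_1\rangle^2-\lambda_1$. □

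**Remark 4.2.** The ACO of $\{Y_k\}$ at lag $v$ has blocks $\Gamma(v+a-b)$, $0\le a,b\le L$. Its trace norm is at most the sum of theirs, so $\{Y_k\}$ inherits (3). The same holds for any finite stack of shifts of $\{X_k\}$.

## 5. Random features

Let $(\mathcal T,\nu)$ be a probability space with $\mathcal H_2=L^2(\mathcal T,\nu)$ separable. Take measurable maps $t\mapsto h_t\in\mathcal H_1$ and $t\mapsto\beta_t\in\mathbb R$, with $\sigma_t^2=\langle Q[h_t],h_t\rangle>0$ almost everywhere. For a bounded continuous $\phi:\mathbb R\to\mathbb R$, expand $\phi(\sigma_tz+\beta_t)=\sum_{n\ge0}a_n(t)H_n(z)$ and set

$$
G[x](t)=\phi(\langle x,h_t\rangle+\beta_t)-a_0(t).\tag{12}
$$

**Lemma 5.1.** *Suppose that $q=\min\{p\ge1:\int a_p^2\,d\nu>0\}$ is finite and that*

$$
\sum_{p\ge q}p!\int_{\mathcal T}a_p(t)^2\,\big(\|h_t\|/\sigma_t\big)^{2p}\,\nu(dt)<\infty.\tag{13}
$$

*Then the map (12) has rank $q$ and satisfies (4).*

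*Proof.* Put $g_t=h_t/\sigma_t$, so that $Z_t=\langle X_0,g_t\rangle$ is standard normal. The first equality in (7), applied to the polynomial $H_n(\langle\cdot,g_t\rangle)$, gives

$$
\mathrm E[H_{\boldsymbol j,0}H_n(Z_t)]=\langle Q_p^{1/2}[e_{\boldsymbol j}],g_t^{\otimes p}\rangle\,\mathrm E\,H_n^{(p)}(Z_t).
$$

Here $\mathrm E\,H_n^{(p)}(Z_t)=\mathrm E[H_p(Z_t)H_n(Z_t)]=p!\,\delta_{np}$. Hence, for almost every $t$,

$$
b_{\boldsymbol j}(t)=a_p(t)\,\langle Q_p^{1/2}[e_{\boldsymbol j}],g_t^{\otimes p}\rangle.
$$

Since $\|Q^{1/2}[g_t]\|=1$, we get $\sum_{\boldsymbol j\in\mathbb N^p}\|b_{\boldsymbol j}\|^2=\int a_p^2\,d\nu$, which identifies the rank.

Moreover, $b_{\boldsymbol j}=B_pQ_p^{1/2}[e_{\boldsymbol j}]$ with $B_p[u](t)=a_p(t)\langle u,g_t^{\otimes p}\rangle$. By Cauchy–Schwarz, $\|B_p\|_{\rm op}^2\le\int a_p(t)^2\|g_t\|^{2p}\,\nu(dt)$. So (13) gives (4) with $D_p=B_p^*$. □

## 6. Autocovariance operators for polynomial kernels

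Fix a lag $h$ and a degree $m\ge1$, and set $Y_k=(X_{k+h},X_k)$ and $\mu=\mathrm E[X_0^{\otimes m}]$. For the kernel $\langle x,z\rangle^m$, the centered empirical kernel ACO (see [6, 9]) is $n^{-1}\sum_{k=1}^nG[Y_k]$, where

$$
G=P-\mathrm E\,P[Y_0],\qquad P[y_1,y_0]=(y_1^{\otimes m}-\mu)\otimes(y_0^{\otimes m}-\mu).\tag{14}
$$

By Remark 4.2, $\{Y_k\}$ inherits (3).

**Lemma 6.1.** *The map (14) satisfies (4).*

*Proof.* Let $\pi_1,\pi_0$ be the projections onto $y_1,y_0$. Then $P$ has the form (5), with

$$
A_0=\mu\otimes\mu,\qquad A_m[u]=-\pi_1^{\otimes m}[u]\otimes\mu-\mu\otimes\pi_0^{\otimes m}[u],\qquad A_{2m}=\pi_1^{\otimes m}\otimes\pi_0^{\otimes m}.
$$

Both operators are bounded, so Proposition 2.1 applies. □

## 7. The central limit theorem

Under (4), the next proposition is part of [5, Theorem 3.1], which is quoted in [6]. We include a direct proof based on two classical finite-dimensional facts.

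**(F1)** [7, Theorems 3.9 and 3.21]. For $\boldsymbol j\in\mathbb N^p$ and $\boldsymbol l\in\mathbb N^{p'}$, the expectation $\mathrm E[H_{\boldsymbol j,0}H_{\boldsymbol l,v}]$ vanishes if $p\ne p'$. If $p=p'$, it equals $\sum_\tau\prod_{a=1}^p\mathrm E[\xi_{j_a0}\,\xi_{l_{\tau(a)}v}]$, where $\tau$ runs over the permutations of $\{1,\dots,p\}$.

**(F2)** [1, Theorem 4]. Let $\{\zeta_k\}$ be a centered stationary Gaussian sequence in $\mathbb R^N$ whose covariance sequences $v\mapsto\mathrm E[\zeta_0^{(j)}\zeta_v^{(l)}]$ all lie in $\ell^q(\mathbb Z)$. Let $f(\zeta_0)$ be real, square-integrable and orthogonal to all polynomials in $\zeta_0$ of degree less than $q$. Then $n^{-1/2}\sum_{k=1}^nf(\zeta_k)$ converges in law to $\mathcal N\big(0,\sum_v\mathrm E[f(\zeta_0)f(\zeta_v)]\big)$.

The method is the standard one of truncating the Hermite expansion, which goes back at least to [2] and is used for long-range dependent Hilbert-valued sequences in [3]. Rewriting covariances in terms of tensor powers of $\Gamma(v)$ follows [5, Section 2].

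**Proposition 7.1.** *Let $G$ have rank $q$, and assume (3) together with (4) or, more generally, (8). Then the series defining $\mathcal T_Z$ converges absolutely in trace norm, and (1) holds.*

*Proof.* For a centered square-integrable map $F$, write

$$
U_n(F)=n^{-1/2}\sum_{k=1}^nF[X_k],\qquad\Sigma_v(F)=\mathrm E\big[F[X_0]\otimes F[X_v]\big].
$$

Since $\|x\otimes y\|_{\mathcal S_1}=\|x\|\|y\|$, the map $\Sigma_v$ is continuous from $L^2$ to $\mathcal S_1$. Cauchy–Schwarz and stationarity give

$$
\|\Sigma_v(F)\|_{\mathcal S_1}\le\mathrm E\|F[X_0]\|^2,\qquad\mathrm E\|U_n(F)\|^2\le\sum_v\|\Sigma_v(F)\|_{\mathcal S_1}.\tag{15}
$$

Let $\Pi_N$ and $\Pi'_N$ project onto the first $N$ vectors of $\{e_j\}$ and of an orthonormal basis of $\mathcal H_2$, respectively. Set $G_0=0$ and

$$
G_N[X_k]=\sum_{p\ge q}\ \sum_{\boldsymbol j\in\{1,\dots,N\}^p}H_{\boldsymbol j,k}\,\Pi_N'[b_{\boldsymbol j}].
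$$

These are orthogonal projections of $G$ in $L^2$, and they converge to $G$.

For $M>N\ge0$, the map $F=G_M-G_N$ has Hermite coefficients $B_p'Q_p^{1/2}[e_{\boldsymbol j}]$, where

$$
B_p'=\Pi_M'B_p\Pi_M^{\otimes p}-\Pi_N'B_p\Pi_N^{\otimes p},\qquad\|B_p'\|_{\rm ml}\le2\|B_p\|_{\rm ml}.
$$

These coefficients are symmetric in $\boldsymbol j$, and $\sqrt{\lambda_j\lambda_l}\,\mathrm E[\xi_{j0}\xi_{lv}]=\langle\Gamma(v)[e_j],e_l\rangle$. Apply (F1), and then insert a singular value decomposition $\Gamma(v)=\sum_is_i\langle\cdot,f_i\rangle g_i$. Defining $f_{\boldsymbol i}$ and $g_{\boldsymbol i}$ in the same way as $e_{\boldsymbol j}$, we obtain

$$
\begin{aligned}
\Sigma_v(F)&=\sum_{p\ge q}p!\sum_{\boldsymbol j,\boldsymbol l\in\{1,\dots,M\}^p}\Big(\prod_{a=1}^p\langle\Gamma(v)[e_{j_a}],e_{l_a}\rangle\Big)B_p'[e_{\boldsymbol j}]\otimes B_p'[e_{\boldsymbol l}]\\
&=\sum_{p\ge q}p!\sum_{\boldsymbol i}s_{i_1}\cdots s_{i_p}\,B_p'[f_{\boldsymbol i}]\otimes B_p'[g_{\boldsymbol i}].
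\end{aligned}
$$

As $\sum_is_i=\|\Gamma(v)\|_{\mathcal S_1}$, it follows that

$$
\|\Sigma_v(F)\|_{\mathcal S_1}\le4\kappa\,\|\Gamma(v)\|_{\mathcal S_1}^q\qquad\text{whenever }\|\Gamma(v)\|_{\mathcal S_1}\le1.\tag{16}
$$

Taking $N=0$, letting $M\to\infty$, or both, shows that (16) holds for each of $G_M$, $G-G_N$ and $G$. By (3), only finitely many lags are excluded in (16), and at those lags (15) gives the bound $\mathrm E\|G[X_0]\|^2$. Thus the series for $\mathcal T_Z$ converges absolutely. Dominated convergence and (15) also give, as $N\to\infty$,

$$
\mathcal T_N\doteq\sum_v\Sigma_v(G_N)\to\mathcal T_Z\ \text{ in }\mathcal S_1,\qquad\delta_N^2\doteq\sup_n\mathrm E\|U_n(G-G_N)\|^2\to0,\tag{17}
$$

and $\delta_0<\infty$.

Fix $w\in\mathcal H_2$. The variable $\langle G_N[X_k],w\rangle$ is a function of $\zeta_k=(\xi_{1k},\dots,\xi_{Nk})$ with no Hermite terms of order below $q$. Also, $|\mathrm E[\xi_{j0}\xi_{lv}]|\le(\lambda_j\lambda_l)^{-1/2}\|\Gamma(v)\|_{\mathcal S_1}$. So (F2) applies, and

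$$
\limsup_{n\to\infty}\Big|\mathrm E\,e^{\mathrm i\langle U_n(G),w\rangle}-e^{-\langle\mathcal T_N[w],w\rangle/2}\Big|\le\|w\|\,\delta_N.
$$

The operator $\mathcal T_Z$ is self-adjoint because $\Sigma_{-v}(G)=\Sigma_v(G)^*$, and it is nonnegative because each $\langle\mathcal T_N[w],w\rangle$ is a variance. By (17), the characteristic functionals of $U_n(G)$ converge to that of $\mathcal N(0,\mathcal T_Z)$.

It remains to prove tightness. Since $U_n(G_N)$ lies in the range of $\Pi_N'$, we have $\mathrm E\|(\mathrm{Id}-\Pi_N')U_n(G)\|^2\le\delta_N^2$. Choose $N_i$ with $\delta_{N_i}\le4^{-i}$. For $R>0$, the set

$$
\big\{x\in\mathcal H_2:\ \|x\|\le R,\ \ \|x-\Pi'_{N_i}[x]\|\le R\,2^{-i}\text{ for all }i\ge1\big\}
$$

is closed and totally bounded, hence compact. By Markov's inequality, $U_n(G)$ falls outside it with probability at most $(\delta_0^2+1)/R^2$, for every $n$. The sequence is therefore tight, and (1) follows. □

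**Declaration of generative AI use.** This note was written by an AI system (Claude, Anthropic).
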